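\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\underline{X}}
\newcommand{\G}{\widehat{G}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{How Few Samples Can Reveal a Markov Random Field?\\
The Optimal Constant for Ising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bresler, Mossel and Sly showed by counting that a random graph of degree $d$ on $n$ vertices cannot be reconstructed from fewer than about $\frac d2\log_A n$ samples of an $A$-state Markov random field, whatever its potentials. We ask how close the most informative potentials come to this bound. For Ising models on random regular graphs of large degree, the best possible number of samples for recovering almost all edges is $(2+o_d(1))\,d\log n$, which is $4\log 2$ times the counting bound. The lower bound holds at every temperature and with arbitrary external fields, for independent couplings that are ferromagnetic, antiferromagnetic or symmetric. It is attained in time $O(n^2\log n)$ by the antiferromagnet just before its spin glass transition. The gap closes for larger alphabets: we find the sharp sample threshold for a range of antiferromagnetic Potts models, and some of them meet the counting bound up to a factor $1+O(\log d/d)$.
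\end{abstract}

\section{Introduction}

The first theorem of Bresler, Mossel and Sly~\cite{BMS} is a lower bound for reconstructing the graph of a Markov random field. A random graph of degree $d$ takes about $\frac d2 n\log n$ nats to describe, while a sample over an alphabet of size $A$ holds at most $n\log A$. So about $\frac d2\log_A n$ samples are needed. The authors point out that the potentials play no role in this argument.

This suggests a best-case question. If the interactions are chosen to make reconstruction as easy as possible, how many samples are needed? To meet the counting bound, nearly every bit of every sample would have to be new information about the graph. At high temperature the samples are mostly noise, and at low temperature they tend to repeat one another. We determine the best compromise for Ising models.

\subsection{Our Results}

We take the graph to be uniformly random and $d$-regular, and ask for all but $o(n)$ of its edges. The counting bound holds for this task with the same constant.

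Theorem~\ref{t:lower} shows that, for large $d$, reconstruction of an Ising model from $(2-\eps)d\log n$ samples fails with probability tending to one. The couplings may be drawn independently from any bounded law that has one sign or is symmetric, and the external fields are arbitrary. There is no condition on the temperature, so spin glass phases are included. In effect, each observed spin is worth at most $1/4$ of a nat, where counting allows $\log 2$.

Theorem~\ref{t:potts} gives a sharp threshold for a range of antiferromagnetic Potts models. It lies at $\log n/I$ samples, where $I$ is the mutual information across an edge, and it is attained in time $O(n^2\log n)$. Two consequences are recorded in Corollary~\ref{c:sharp}. The Ising antiferromagnet with $\tanh|\beta|=d^{-1/2}$ is reconstructed from $2d\log n$ samples, so the constant in Theorem~\ref{t:lower} is optimal. With about $d/(2\log d)$ states, models close to uniform proper colorings asymptotically attain the counting bound.

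The lower bound has two main steps. First we bound the information in the samples by the mutual information across edges \emph{after conditioning on a few random spins}. Then we show that, under this conditioning, covariances multiply along paths. If edge correlations exceeded $d^{-1/2}$ by a constant factor, the covariance matrix would be incompatible with the spectrum of the graph.

\subsection{Related Work}

The closest result is the counting bound itself. A version for Erd\H os--R\'enyi graphs appears in~\cite{ATHW}. We know of no earlier improvement that holds for a random graph at all interaction strengths. Santhanam and Wainwright~\cite{SW} proved lower bounds that grow for weak and for strong couplings. Their bound for strong couplings uses graphs built from cliques and does not apply to a typical sparse graph. Efficient algorithms for all graphs of bounded degree are given in~\cite{Bresler,VMLC,KM}. The table compares these results for the Ising model, with $\beta$ the size of the couplings.

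\medskip
\noindent
\begin{tabular}{|l|c|c|c|c|}\hline
{\bf Result} & {\bf Bound} & {\bf Graph} & {\bf Recovery} & {\bf Samples}$/\log n$\\ \hline\hline
Counting~\cite{BMS} & lower & random & exact & $d/(2\log 2)$\\ \hline
\cite{SW} & lower & worst case & exact & $\Omega(\beta^{-2})$, $e^{\Omega(\beta d)}$\\ \hline
\cite{VMLC,KM} & upper & worst case & exact & $\mathrm{poly}(d,1/\beta)\,e^{O(\beta d)}$\\ \hline
Theorem~\ref{t:lower} & lower & random & almost exact & $(2-\eps)d$, every $\beta$\\ \hline
Corollary~\ref{c:sharp} & upper & random & almost exact & $2d$, one $\beta$\\ \hline
\end{tabular}

\medskip
Particular algorithms on random regular graphs were studied by Bento and Montanari~\cite{BM} and, by the replica method, in~\cite{MOK}. A threshold of the form $\log n/I$ also occurs in database alignment~\cite{DCK}, where different matched pairs are independent by assumption. Coja-Oghlan, Loick, Mezei and Sorkin~\cite{CLMS} located the spin glass transition of the antiferromagnet at $(d-1)\tanh^2\beta=1$.

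Several of our tools come from elsewhere. Conditioning on random spins to remove correlations is due to Montanari~\cite{Montanari} and to Raghavendra and Tan~\cite{RT}. Lemma~\ref{l:pin}(b) is a form of the Bethe state decomposition of Coja-Oghlan and Perkins~\cite{CP}. The spectral bound on correlations at distance $r$ follows the idea of~\cite{BSV}, and the inequality we derive from it is a sparse relative of Plefka's condition~\cite{Plefka}. Using many replicas to make the cost of describing a state negligible is in the spirit of~\cite{CPS}. Lemma~\ref{l:local} is an analogue of Han's inequality for matchings, and its proof uses the contrastive bound of~\cite{OLV}. Our algorithm screens by correlation and then tests neighborhoods, as in Theorem~4 of~\cite{BMS}, but we do not assume correlation decay.

\section{Preliminaries}

Logarithms are natural. The degree $d\ge3$ is fixed, $n\to\infty$ with $dn$ even, and $N=dn/2$. We write $\X=(X^1,\dots,X^k)$ for independent samples from a field $P_G$ on the graph $G=(V,E)$. The Ising model is
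\[
P_G(x)=\frac1Z\exp\Big(\sum_{uv\in E}\beta_{uv}x_ux_v+\sum_{v\in V}h_vx_v\Big),\qquad x\in\{\pm1\}^V .
\]

\begin{definition}
An \emph{estimator} maps $\X$ to a graph $\G$ on $V$ with at most $N$ edges. Its output is \emph{$\delta$-accurate} if it contains at least $(1-\delta)N$ edges of $G$. We say that $k$ samples \emph{suffice} if some estimator is $o(1)$-accurate with probability $1-o(1)$.
\end{definition}

We generate $G$ as a uniform pairing of $dn$ half-edges, $d$ at each vertex. It is simple with probability bounded away from zero, and is then uniform among $d$-regular graphs~\cite{Wormald}. A \emph{switching} replaces two pairs $\{a,b\},\{a',b'\}$ by $\{a,b'\},\{a',b\}$. We use two facts about the uniform $d$-regular graph, each holding with probability $1-o(1)$.
\begin{itemize}
\item[(S1)] On the orthogonal complement of the constants, the adjacency matrix has norm at most $2\sqrt{d-1}+o(1)$ (Friedman~\cite{Friedman}).
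\item[(S2)] If the edges are given independent uniform signs, the signed adjacency matrix has norm at most $2\sqrt{d-1}+o(1)$ (Mohanty, O'Donnell and Paredes~\cite{MOP}).
\end{itemize}

The following form of the counting argument allows any reference measure.

\begin{lemma}\label{l:count}
Let $G$ be a uniform pairing of a given set of $2N'\le 2N$ half-edges. Let an observation $Y$ have law $\nu_G$, and let $Q$ be a law that does not depend on $G$. For every estimator, every $j\le N'$ and every $t$,
\[
\PP\Big(\G(Y)\text{ contains at least $j$ pairs of }G,\ \ \log\frac{\nu_G(Y)}{Q(Y)}\le t\Big)\le \frac{e^t\,2^{d^2N}}{j!}.
\]
\end{lemma}

\begin{proof}
At the cost of a factor $e^t$ we may draw $Y$ from $Q$, independently of $G$. The edges of $\G$ correspond to at most $d^2N$ pairs of half-edges. Any $j$ disjoint pairs all lie in $G$ with probability $1/((2N'-1)(2N'-3)\cdots(2N'-2j+1))\le1/j!$.
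\end{proof}

For $j$ of order $n$ we have $\log j!=j\log n-O(n)$. Taking $Q$ uniform and $t=kn\log A$ shows that $(1-\eps)\frac d2\log_An$ samples never suffice.

\section{A Lower Bound at All Temperatures}

\begin{theorem}\label{t:lower}
For every $\eps\in(0,1)$ there is $d_0$ such that the following holds for each $d\ge d_0$. Let $G$ be a uniformly random $d$-regular graph. Let the couplings $\beta_{uv}$ be drawn independently from a bounded law that is supported on $[0,\infty)$, supported on $(-\infty,0]$, or symmetric. Let the fields $h_v$ be arbitrary real numbers not depending on $G$ or the couplings. If
\[
k\le(2-\eps)\,d\log n,
\]
then every estimator is $(\eps/20)^2$-accurate with probability $o(1)$. In particular $\PP(\G=G)=o(1)$.
\end{theorem}

\begin{remark}
The law of the couplings is fixed as $n\to\infty$, but it may depend on $d$ in any way, and $d_0$ depends only on $\eps$. The estimator may know this law and all of the fields.
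\end{remark}

We begin with the notation for the proof. Put $p=\eps/20$ and $c_0=p^2/25$, and fix $r\ge2$ with
\begin{equation}\label{e:r}
\big(2(r+2)/c_0\big)^{1/r}\le1+p .
\end{equation}
Let $K$ bound the absolute values of the couplings, and let $\beta_*$ be a $p$-quantile of $|\beta_{uv}|$. Breaking ties at random, mark each edge \emph{weak} or \emph{strong} so that edges are independently weak with probability $p$, weak edges have $|\beta_{uv}|\le\beta_*$, and strong edges have $|\beta_{uv}|\ge\beta_*$. Write $\beta_{uv}=S_{uv}|\beta_{uv}|$, where the signs $S_{uv}$ are all equal or are independent and uniform. Let $S$ be the signed adjacency matrix.

We work in the pairing model. Call the marked graph \emph{good} if it is simple, has $pN\pm n^{2/3}$ weak edges, satisfies (S1) and, for random signs, (S2), and if for all $f,g:V\to[0,1]$,
\begin{equation}\label{e:mix}
\begin{split}
\Big|\frac1{dn}\sum_{(u,v)\text{ weak}}f(u)g(v)-p\,\bar f\bar g\Big|&\le\frac5{\sqrt d},\\
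\Big|\frac1{dn}\sum_{(u,v)\text{ strong}}f(u)g(v)-(1-p)\bar f\bar g\Big|&\le\frac5{\sqrt d}.
\end{split}
\end{equation}
The sums are over oriented edges, and a bar denotes the average over $V$.

A simple graph is good with probability $1-o(1)$. Indeed, it is enough to check \eqref{e:mix} for the $4^n$ pairs of indicator functions. Given $G$, Hoeffding's inequality puts each sum within $2n\sqrt d$ of its mean with probability at least $1-2e^{-4n}$, and (S1) controls the mean.

\subsection{From a Few Hidden Edges to the Whole Graph}

The first lemma bounds the information about a whole pairing by the information about a bounded number of pairs when all the others are known.

\begin{lemma}\label{l:local}
Let $G$ be a uniform pairing of $2N'$ points. Let $Y$ have a positive law $\nu_G$ on a finite set, and suppose that a switching changes each $\nu_G(y)$ by a factor of at most $\Lambda$. Put $Q=\E\nu_G$. Let $\PP'$, $\E'$, $H'$ and $I'$ refer to conditioning $G$ on a set of probability $e^{-\ell}$. Let $G_m$ be $G$ with $m$ uniformly chosen pairs deleted. Then for $1\le M\le N'$,
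\[
\E'\KL(\nu_G\|Q)\le\frac{N'}M\Big(I'(G;Y\mid G_M)+\ell+\Lambda(1+\log M)\Big)+\ell+\sqrt{\ell N'} .
\]
\end{lemma}

\begin{proof}
Given $G_m$, choose a uniformly random unpaired point $s$, and let $z$ be its partner in $G$. Let $q_m$ and $\tilde q_m$ be the conditional laws of $z$ given $(Y,G_m,s)$ under $\PP'$ and $\PP$ respectively. Put
\[
g(m)=\E'\log\big((2m-1)q_m(z)\big).
\]
Revealing the pairs one at a time gives
\[
\sum_{m\le M}g(m)=\log(2M-1)!!-H'(G\mid Y,G_M).
\]
Since $\KL(\PP'\|\PP)=\ell$, the chain rule for relative entropy yields
\begin{gather}
\sum_{m\le M}g(m)\le I'(G;Y\mid G_M)+\ell,\qquad
\sum_{m\le N'}\E'\KL(q_m\|\tilde q_m)\le\ell,\label{e:chain1}\\
\sum_{m\le N'}g(m)=I'(G;Y)+\ell\ge\E'\KL(\nu_G\|Q).\label{e:chain2}
\end{gather}

We show that $g$ is nearly decreasing. Let $m<j$. Starting from $(G_j,s)$, form $G_m$ by revealing all hidden pairs except the pair at $s$ and $m-1$ others chosen uniformly. Let $U$ be the set of unpaired points other than $s$ that remain. Given $(Y,G_m,s)$, the set $G_j$ is a uniform subset of $G_m$ of the appropriate size, and carries no further information about $z$. Gibbs' inequality therefore gives
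\[
\E'\log q_m(z)\ge\E'\log\frac{q_j(z)}{q_j(U)} .
\]
Given $(G,Y,G_j,s)$, each hidden point other than $s$ and $z$ lies in $U$ with probability $\frac{m-1}{j-1}\le\frac{2m-1}{2j-1}$. By Jensen's inequality,
\[
g(j)-g(m)\le\E'\log\frac{(2j-1)q_j(U)}{2m-1}\le\E'\log\Big(1+\frac{(2j-1)q_j(z)}{2m-1}\Big).
\]
A switching is a bijection between the completions of $G_j$ in which $s$ has one given partner and those in which it has another. Hence $\tilde q_j\le\Lambda/(2j-1)$, and
\begin{equation}\label{e:mono}
g(j)\le g(m)+\frac\Lambda m+\rho_j,\qquad \rho_j=\E'\log_+\frac{q_j(z)}{\tilde q_j(z)} .
\end{equation}
For any two laws, $\sum q\log_+(q/\tilde q)\le\KL(q\|\tilde q)+\sum(\tilde q-q)_+$. So Pinsker's inequality, the Cauchy--Schwarz inequality and \eqref{e:chain1} give $\sum_j\rho_j\le\ell+\sqrt{\ell N'}$. Now average \eqref{e:mono} over $m\le M$, sum over $j>M$, and apply \eqref{e:chain1} and \eqref{e:chain2}.
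\end{proof}

\subsection{Conditioning on a Few Spins}

Given the marked graph, a \emph{block} is a random set of vertices. It consists of all vertices within distance $r$ of a uniformly random edge, together with the endpoints of an independent uniformly random weak edge (if there is one). For independent blocks $B_1,B_2,\dots$, the expected conditional entropy under $P_G$ of $X(B_{j+1})$ given $X(B_1\cup\dots\cup B_j)$ is bounded uniformly in $n$ and is nonincreasing in $j$. Every subsequence of values of $n$ has a further subsequence along which these entropies converge for all $j$. We work along such a subsequence and call the limits $H_j\downarrow H_\infty$.

Let $B$ be the union of $T$ independent blocks. Let $\alpha$ be the restriction of a sample to $B$, and define the random measure
\[
\mu=P_G(\,\cdot\mid X(B)=\alpha).
\]
We write $o_T(1)$ for a quantity that tends to zero when $n\to\infty$ and then $T\to\infty$. For random laws, $\nu\approx\nu'$ means that their expected total variation distance is $o_T(1)$. This relation is preserved when both laws are reweighted by a function lying between two positive constants.

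A \emph{chain} with couplings $\beta_1,\dots,\beta_r$ is a law on $\{\pm1\}^{r+1}$ proportional to $\prod_{i=0}^ra_i(x_i)\prod_{i=1}^re^{\beta_ix_{i-1}x_i}$ for some functions $a_i\ge0$.

\begin{lemma}\label{l:pin}
{\rm(a)} For $M$ further independent blocks $B'_1,\dots,B'_M$,
\[
\lim_n\E\Big[\sum_{i=1}^MH_\mu(X(B_i'))-H_\mu\big(X(B'_1),\dots,X(B'_M)\big)\Big]\le M(H_T-H_\infty).
\]
{\rm(b)} Let $u_0,\dots,u_r$ be a uniformly random non-backtracking walk. The law of $(X(u_0),\dots,X(u_r))$ under $\mu$ is $\approx$ a chain whose couplings are those on the walk.
\end{lemma}

\begin{proof}
By the chain rule, the limit in (a) is $\sum_{i<M}(H_T-H_{T+i})$.

For (b), take independent uniformly random oriented edges $(u,v)$ and $(u',v')$. Let $G^-$ be $G$ without these edges, and let $\mu^-$ be $P_{G^-}$ conditioned on $X(B)=\alpha$. For each of the four endpoints $w$, let $Y_w$ be the spins within distance $r$ of $w$ in $G^-$. The four balls are disjoint trees with probability $1-o(1)$. Say that two variables are \emph{nearly independent} if their joint law is $\approx$ a product law.

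By (a) with $M=2$ and Pinsker's inequality, $(Y_u,Y_v)$ and $(Y_{u'},Y_{v'})$ are nearly independent under $\mu$. We obtain $\mu^-$ from $\mu$ by reweighting with a bounded function of the first pair times a bounded function of the second. So they are nearly independent under $\mu^-$ too.

Now switch the two edges to $(u,v')$ and $(u',v)$, carrying their couplings and marks along. This preserves the joint law of the graph, the two chosen edges and $B$, up to $o(1)$ in total variation. It changes the law of $\alpha$ by a factor of at most $e^{8K}$, and leaves $\mu^-$ unchanged for each $\alpha$. Hence $(Y_u,Y_{v'})$ and $(Y_{u'},Y_v)$ are also nearly independent under $\mu^-$. In particular $Y_u$ and $Y_v$ are. Restoring the two original edges, we find that the law of $(Y_u,Y_v)$ under $\mu$ is $\approx$ a product law reweighted by $e^{\beta_{uv}x_ux_v}$.

Each step of the walk is a uniformly random oriented edge. Reweight the law of the spins on the walk by $\exp(-\sum_i\beta_{u_{i-1}u_i}x_{i-1}x_i)$. By the previous paragraph, $(x_0,\dots,x_{i-1})$ and $(x_i,\dots,x_r)$ are then nearly independent for each $i$, since every factor but the $i$th involves only one of the two parts. So the reweighted law is $\approx$ a product of $r+1$ laws. Undoing the reweighting proves (b).
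\end{proof}

We now express the information in the samples in terms of $\mu$. Generate the weak couplings from a table that lists an independent value for every possible pair of half-edges. Let $R$ consist of this table and of the strong edges with their couplings. Given $R$, the weak edges form a uniform pairing of the remaining half-edges, and this pairing determines $P_G$. For an integer $L$, put
\[
Q_R=\E\big[P_G^{\otimes L}\mid R\big],\qquad D_L=\KL\big(P_G^{\otimes L}\,\|\,Q_R\big).
\]
Fix $c>0$. An event is \emph{admissible} if it is determined by $(R,G)$, has probability at least $c$, and implies that the graph is good. Primes denote conditioning on such an event. This conditioning multiplies the expectation of a nonnegative error by at most $1/c$. Define
\[
\mathcal H=\E'H_\mu(X(w)),\qquad\mathcal I=\E'I_\mu(X(u);X(v)),
\]
where $w$ is a uniformly random vertex and $uv$ is a uniformly random weak edge.

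\begin{proposition}\label{p:info}
Let $\eta>0$. For every sufficiently large $T$ there is $L$ such that, for large $n$ and every admissible event,
\[
\frac1L\,\E'D_L\le\min\big\{n(\mathcal H+\eta),\ pN(\mathcal I+\eta)\big\}.
\]
\end{proposition}

\begin{proof}
Put $\eta'=\eta/6$, and take $T$ with $H_T-H_\infty\le c\eta'$. List the spins of $\alpha$ in the order of the vertices, and pad the list to a fixed length $b_T$. Cut $[0,1]$ into finitely many intervals, on each of which the binary entropy varies by at most $\eta'$. For a vertex $w$, let $\tau(w)$ record, for every value of $\alpha$, the interval containing $P_G(X(w)=1\mid X(B)=\alpha)$. The logarithm of the number of possible values of $\tau(w)$ is a constant $C$ that does not depend on $L$ or $n$. Choose $L\ge2C/\eta'$.

Let $\X$ consist of $L$ samples, and let $W=(w_1,\dots,w_m)$ be vertices chosen independently of $B$ and $\X$ given $(R,G)$. We can describe $\X(W)$ by giving the $L$ strings $X^i(B)$, then the tables $\tau(w_j)$, and then each spin given its string and its table. Thus
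\begin{equation}\label{e:describe}
H'(\X(W))\le Lb_T+mC+L\sum_{j=1}^m\big(\E'H_\mu(X(w_j))+\eta'\big).
\end{equation}
Let $e^{-\ell_R}$ be the probability of the admissible event given $R$. By Jensen's inequality, $\E'\ell_R\le\log(1/c)$. As in \eqref{e:chain2}, $\E'D_L\le H'(\X)+\log(1/c)$. So \eqref{e:describe} with $W=V$ proves the first bound.

For the second, let $G_M$ be $G$ with $M$ random weak edges deleted. Let $W$ list the vertices of the $2M$ unpaired half-edges in a fixed order. Given $(R,G_M)$, the conditional law of a sample given its values on $W$ does not depend on how these half-edges are paired. Consequently
\[
I'(G;\X\mid R,G_M)=I'(G;\X(W)\mid R,G_M)\le H'(\X(W))-L\,\E'H_{P_G}(X(W)).
\]
Conditioning on $\alpha$ can only lower the last expected entropy. Up to $o(1)$ in total variation, the $M$ deleted edges are the weak edges of $M$ independent blocks. The bracket in Lemma~\ref{l:pin}(a) is the relative entropy of a joint law from the product of its marginals, so it does not increase when the blocks are replaced by subsets. Hence
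\[
\E'H_{P_G}(X(W))\ge M\big(\E'H_\mu(X(u),X(v))-\eta'\big)-o(1).
\]
Together with \eqref{e:describe}, this gives
\[
I'(G;\X\mid R,G_M)\le LM(\mathcal I+4\eta')+Lb_T+o(1).
\]
For each $R$, apply Lemma~\ref{l:local} to the weak edges with $\Lambda=e^{8KL}$, and then average over $R$. We obtain
\[
\frac{\E'D_L}{LpN}\le\mathcal I+4\eta'+\frac{Lb_T+\log(1/c)+\Lambda(1+\log M)}{LM}+o(1).
\]
A large constant $M$ completes the proof.
\end{proof}

\subsection{Correlations Along Paths}

Let $b(\beta)=(1-e^{-4|\beta|})/4$.

\begin{lemma}\label{l:chain}
In a chain with couplings $\beta_i=s_i|\beta_i|$, where $s_i=\pm1$,
\begin{align}
s_1\cdots s_r\Cov(x_0,x_r)&\ge\prod_{i=1}^rb(\beta_i)\prod_{i=0}^r\Var(x_i),\label{e:cov}\\
I(x_0;x_1)&\le\tfrac12e^{12|\beta_1|}b(\beta_1)^2\Var(x_0)\Var(x_1).\label{e:mi}
\end{align}
\end{lemma}

\begin{proof}
After flipping spins, we may take all $s_i=1$. Consider consecutive spins $x,y$ with coupling $\beta$ and joint law $\nu$. Put $\Delta=\nu_{++}\nu_{--}-\nu_{+-}\nu_{-+}$. Then $\Cov(x,y)=4\Delta$ and $\nu_{++}\nu_{--}=e^{4\beta}\nu_{+-}\nu_{-+}$, while
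\[
\tfrac1{16}\Var(x)\Var(y)=(\nu_{++}-\Delta)(\nu_{--}-\Delta)=(\nu_{+-}+\Delta)(\nu_{-+}+\Delta).
\]
The four factors are the entries of the product of the marginals, so they are nonnegative. It follows that
\[
b(\beta)\Var(x)\Var(y)\le\Cov(x,y)\le e^{4\beta}b(\beta)\Var(x)\Var(y).
\]
A chain is a Markov chain, and conditional expectations given a binary variable are affine. Thus
\[
\Cov(x_0,x_r)=\prod_{i=1}^r\Cov(x_{i-1},x_i)\Big/\prod_{i=1}^{r-1}\Var(x_i),
\]
which gives \eqref{e:cov}. If some variance vanishes, both sides of \eqref{e:cov} are zero.

The density $t$ of $\nu$ with respect to the product of its marginals is at least $e^{-4\beta}$. Hence $t\log t-t+1\le\frac12e^{4\beta}(t-1)^2$. Under the product law, the mean of $(t-1)^2$ is $\Cov(x,y)^2/(\Var(x)\Var(y))$. This gives \eqref{e:mi}, which is trivial if a variance vanishes.
\end{proof}

\begin{proposition}\label{p:spectral}
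There is $d_0=d_0(\eps)$ such that, for $d\ge d_0$, all sufficiently large $T$, large $n$ and every admissible event,
\[
\mathcal H\ge\frac p5\quad\Longrightarrow\quad\mathcal I\le\frac{1+5p}{2d}.
\]
\end{proposition}

\begin{proof}
Let $\Sigma$ be the covariance matrix of $\mu$, and put $\lambda(v)=\Sigma_{vv}$ and $s=(\E'\bar\lambda^2)^{1/2}$. The entropy of a $\pm1$ variable is at most the square root of its variance. So the hypothesis gives $s\ge\E'\bar\lambda\ge c_0$.

Let $\Gamma$ be the average of $S_{u_0u_1}\cdots S_{u_{r-1}u_r}\Sigma_{u_0u_r}$ over non-backtracking walks of length $r$. We bound $\E'\Gamma$ from both sides.

\emph{Upper bound.} The signed counts of these walks are the entries of $f_r(S)$, where $f_1(x)=x$, $f_2(x)=x^2-d$ and $f_{j+1}(x)=xf_j(x)-(d-1)f_{j-1}(x)$. In terms of Chebyshev polynomials of the second kind,
\[
f_r\big(2y\sqrt{d-1}\big)=(d-1)^{r/2}\Big(U_r(y)-\frac{U_{r-2}(y)}{d-1}\Big).
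\]
So $|f_r|/(d(d-1)^{r-1})$ is at most $(r+1)(d-1)^{-r/2}$ when $|y|\le1$, and it equals $1$ at $\pm d$. The matrix $\Sigma$ is positive semidefinite with trace at most $n$. By (S1) or (S2),
\[
\Gamma=\frac{\tr(f_r(S)\Sigma)}{nd(d-1)^{r-1}}\le\frac{r+1}{(d-1)^{r/2}}+\frac{\mathbf 1^{\mathsf T}\Sigma\mathbf 1}{n^2}+o(1).
\]
The second term is the average covariance of two independent uniform vertices. Its expectation is $o_T(1)$ by Lemma~\ref{l:pin}(a) and Pinsker's inequality.

\emph{Lower bound.} Average the quantity $\prod_i\lambda(u_i)\cdot\mathbf 1\{\text{all steps are strong}\}$ over all $nd^r$ walks. We can replace one step at a time by an independent uniform vertex and a factor $1-p$. Each replacement costs at most $5/\sqrt d$ by \eqref{e:mix}, because the averages over the two remaining parts of the walk are functions with values in $[0,1]$. At most a fraction $r/d$ of the walks backtrack. So the average over non-backtracking walks is at least $(1-p)^r\bar\lambda^{r+1}-6r/\sqrt d$.

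Put $b=b(\beta_*)$. Both sides of \eqref{e:cov} are Lipschitz functions of the law, so Lemma~\ref{l:pin}(b) gives
\[
\E'\Gamma\ge b^r\Big((1-p)^r\,\E'\bar\lambda^{r+1}-\frac{6r}{\sqrt d}\Big)-o_T(1).
\]
We have $\E'\bar\lambda^{r+1}\ge s^{r+1}\ge c_0s^r$. Take $d_0$ so large that $6r/\sqrt{d_0}\le\frac12(1-p)^rc_0^{r+1}$. For large $T$ and $n$, the two bounds then give
\[
\frac{c_0}2\big((1-p)bs\big)^r\le\frac{r+2}{(d-1)^{r/2}} .
\]
By \eqref{e:r},
\begin{equation}\label{e:plefka}
bs\le\frac{1+p}{1-p}\cdot\frac1{\sqrt{d-1}} .
\end{equation}
Since $s\ge c_0$, this also shows that $\beta_*=O_\eps(d^{-1/2})$.

Finally, apply \eqref{e:mi} to the first step of the walk when that step is weak. Mutual information is uniformly continuous in the law. So Lemma~\ref{l:pin}(b), \eqref{e:mix} and \eqref{e:plefka} give
\begin{align*}
\mathcal I&\le\frac12e^{12\beta_*}b^2\Big(s^2+\frac5{p\sqrt d}\Big)+o_T(1)\\
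&\le\Big(\frac{1+p}{1-p}\Big)^2\,\frac{1+O_\eps(d^{-1/2})}{2d}+o_T(1).
\end{align*}
The squared factor is less than $1+4.5p$ for $p\le1/20$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{t:lower}}

Suppose the theorem fails. Then there is $c>0$ such that, along a subsequence, the pairing is good and $\G$ is $p^2$-accurate with probability at least $2c$. Pass to a further subsequence on which the $H_j$ exist. Put $\eta=p/(20d)$, and choose $T$ and $L$ so that both propositions apply. Extra samples can be ignored, so we may assume that $L$ divides $k$ and that $k=2(1-10p)d\log n+O(1)$.

Split the samples into $k/L$ groups of size $L$, and consider their log-likelihood ratio against $Q_R^{\otimes k/L}$. Given $(R,G)$, this is a sum of $k/L$ independent terms with mean $D_L$. Each term is at most $4KLN$ in absolute value, whatever the fields. By Chebyshev's inequality the sum is $kD_L/L+o(n\log n)$ with probability $1-o(1)$. On the event
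\begin{equation}\label{e:smallD}
\frac{D_L}L<pN\,\frac{1+6p}{2d},
\end{equation}
it is therefore at most $(1-4p+o(1))pN\log n$, except with probability $o(1)$.

A $p^2$-accurate estimate of a good graph contains at least $(1-2p)pN$ weak edges. Apply Lemma~\ref{l:count} to the weak edges, given $R$. It shows that such an estimate and \eqref{e:smallD} occur together with probability $o(1)$.

So the event that the graph is good and \eqref{e:smallD} fails is admissible. For this event, Proposition~\ref{p:info} gives
\[
\mathcal H\ge\frac{p(1+6p)}4-\eta\ge\frac p5,\qquad
\mathcal I\ge\frac{1+6p}{2d}-\eta>\frac{1+5p}{2d}.
\]
This contradicts Proposition~\ref{p:spectral}.\qed

\section{Reconstruction at the Threshold}

For $0<\theta<1/(A-1)$, the antiferromagnetic Potts model on $[A]^V$ is
\[
P_G(x)=\frac1Z\prod_{uv\in E}\psi(x_u,x_v),\qquad\psi(x,y)=1-\theta\big(A\,\mathbf 1\{x=y\}-1\big).
\]
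For $A=2$ this is the Ising model with $\tanh\beta=-\theta$ and no field. The law $\pi=\psi/A^2$ on $[A]^2$ has uniform marginals. Its two coordinates agree with probability $a_0=(1-\theta(A-1))/A$. Their mutual information is
\[
I=\sum_{x,y}\pi(x,y)\log\psi(x,y)=\KL(a_0\,\|\,1/A),
\]
where the last expression compares two Bernoulli laws.

\begin{theorem}\label{t:potts}
Let $G$ be a uniformly random $d$-regular graph. Suppose that $A=2$ and $d\theta^2\le1$, or that $A\ge3$ and $d\le2(A-1)\log(A-1)$. Then for every $\eps>0$, $(1+\eps)\log n/I$ samples suffice, with an estimator running in time $O(n^2\log n)$, and $(1-\eps)\log n/I$ samples do not suffice.
\end{theorem}

\subsection{Pairwise Correlations}

Put $a_{uv}=P_G(X(u)=X(v))$.

\begin{lemma}\label{l:moment}
Under the hypotheses of Theorem~\ref{t:potts}, the following hold with probability $1-o(1)$ over $G$.

{\rm(a)} $\log Z=n\log A+o(n)$, and $a_{uv}=a_0+o(1)$ for all but $o(n)$ edges.

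{\rm(b)} For each fixed $\delta>0$, two independent samples agree at more than $(1/A+\delta)n$ vertices with probability at most $e^{-c(\delta)n}$, where $c(\delta)>0$.
\end{lemma}

\begin{proof}
We use the second moment method in the pairing model. The \emph{type} of an assignment is the empirical law $\nu$ of its values on oriented edges. Let $\rho$ be the marginal of $\nu$, and let $\Psi$ be a positive symmetric edge weight. By Stirling's formula, the expected total weight of the assignments of a feasible type $\nu$ is $e^{n\Phi(\nu)+O(\log n)}$, where
\begin{align*}
\Phi(\nu)&=H(\rho)-\tfrac d2\KL(\nu\|\rho\otimes\rho)+\tfrac d2\textstyle\sum\nu\log\Psi\\
&=H(\rho)+\tfrac d2\log z(\rho)-\tfrac d2\KL(\nu\|\nu_\rho).
\end{align*}
Here $z(\rho)=\sum\rho(x)\rho(y)\Psi(x,y)$ and $\nu_\rho=(\rho\otimes\rho)\Psi/z(\rho)$. The function $\Phi$ is continuous, and there are polynomially many types.

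For one sample, $\Psi=\psi$ and $z(\rho)=1-\theta(A\|\rho\|_2^2-1)\le1$. So $\Phi$ has maximum $\log A$, attained only at $\pi$.

For two samples, $\Psi=\psi\otimes\psi$. Suppose that both marginals of $\rho$ are uniform, so that $F=A\rho$ is a doubly stochastic matrix. Then $z(\rho)=1+\theta^2t$, where $t=\sum F_{xy}^2-1$. For $A\ge3$, Achlioptas and Naor~\cite[Theorem~7]{AN} proved that every such matrix satisfies
\[
2\log A-H(\rho)\ge(A-1)\log(A-1)\cdot\log\Big(1+\frac t{(A-1)^2}\Big).
\]
For $A=2$, Pinsker's inequality bounds the left side below by $t/2$. In either case our hypotheses make it strictly larger than $\frac d2\log z(\rho)$ unless $\rho$ is uniform. So among these types $\Phi$ has maximum $2\log A$, attained only at $\pi\otimes\pi$.

Restrict $Z$ to a sequence of feasible types tending to $\pi$. The restricted sum has mean $A^ne^{o(n)}$ and second moment $A^{2n}e^{o(n)}$. By the Paley--Zygmund inequality, $Z\ge A^ne^{-o(n)}$ with probability $e^{-o(n)}$. A switching changes $\log Z$ by $O(1)$, so Azuma's inequality for pairings~\cite{Wormald} raises this probability to $1-o(1)$. The first moment gives the matching upper bound on $Z$.

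Now apply Markov's inequality to the total weight of the other types. With probability $1-o(1)$ over $G$, the type of one sample is within any fixed distance of $\pi$, except with exponentially small probability. The same then follows for the type of two samples and $\pi\otimes\pi$, by continuity of $\Phi$. This proves (b). It also shows that the averages of $a_{uv}$ and $a_{uv}^2$ over the edges tend to $a_0$ and $a_0^2$, which completes (a).
\end{proof}

Knowing that a typical pair is nearly independent is not enough for reconstruction, since a vertex could still have $o(n)$ strongly correlated partners. The exponential bound in (b) reduces this number to a constant.

\begin{lemma}\label{l:few}
For all $\eta,\delta\in(0,1)$ there is $C$ such that, with probability $1-o(1)$, all but $4\delta n/\eta^2$ vertices $u$ have at most $C$ vertices $w$ with $|a_{uw}-1/A|>\eta$.
\end{lemma}

\begin{proof}
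Encode a sample as the $n\times A$ matrix $\xi_{vx}=\mathbf 1\{X(v)=x\}-1/A$, and use the Frobenius norm. Then $\|\xi\|^2\le n$, and $\Sigma=\E_{P_G}\xi\xi^{\mathsf T}$ has entries $a_{uw}-1/A$. Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalues above $\Delta$. Its rank is at most $n/\Delta$. We claim that $\tr(\Pi\Sigma)\le\delta n$ if $\Delta$ is a large constant.

Otherwise $\|\Pi\xi\|^2\ge\delta n/2$ with probability at least $\delta/2$. The values of $\Pi\xi$ can be covered by $(30/\sqrt\delta)^{An/\Delta}$ balls of radius $\sqrt{\delta n}/10$. So some ball containing a point of squared norm at least $\delta n/2$ has probability at least $\frac\delta2(30/\sqrt\delta)^{-An/\Delta}$.

Conditioned on this ball, the mean of $\xi$ has squared norm at least $\delta n/4$. Two independent conditioned samples therefore have $\langle\xi,\xi'\rangle>\delta n/8$ with probability at least $\delta/8$. But $\langle\xi,\xi'\rangle$ is their number of agreements minus $n/A$. For large $\Delta$ this contradicts Lemma~\ref{l:moment}(b), and the claim follows.

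All but $4\delta n/\eta^2$ vertices $u$ thus have $(\Pi\Sigma)_{uu}\le\eta^2/4$. The matrices $\Pi\Sigma$ and $\Sigma-\Pi\Sigma$ are positive semidefinite with diagonal entries at most $1$. So for these $u$ we have $|(\Pi\Sigma)_{uw}|\le\eta/2$ for every $w$. Also $\sum_w(\Sigma-\Pi\Sigma)_{uw}^2\le\Delta$. We may take $C=4\Delta/\eta^2$.
\end{proof}

\subsection{The Algorithm}

\begin{proof}[Proof of Theorem~\ref{t:potts}]
Choose $\eta>0$ so small that $a_0+\eta<1/A-\eta$ and
\[
(1+\eps)\,\KL(a_0+\eta\,\|\,1/A-\eta)>I.
\]
For each vertex $u$, list the vertices that agree with $u$ in at most $(a_0+\eta)k$ samples. If the list has between $d$ and $\log n$ members, let $U(u)$ be a $d$-element subset $U$ of it that minimizes the empirical value of $H(X(u)\mid X(U))$. Otherwise let $U(u)$ be empty. Output the pairs $uv$ with $v\in U(u)$ and $u\in U(v)$. The lists take time $O(n^2\log n)$, and the minimization takes time $n(\log n)^{O(d)}$.

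Let $k=\lceil(1+\eps)\log n/I\rceil$ and fix $\delta>0$. Consider a vertex $u$ that is not exceptional in Lemma~\ref{l:few}, and whose edges all satisfy $a_{uv}=a_0+o(1)$. Its list contains its neighborhood $\partial u$ with probability $1-o(1)$. By the Chernoff bound, each $w$ with $a_{uw}\ge1/A-\eta$ is listed with probability $o(1/n)$. So with probability $1-o(1)$ the list lies in a set of at most $C$ vertices that depends only on $G$. On this set and $u$, all empirical entropies are within $o(1)$ of their true values.

It remains to check that $\partial u$ wins by a constant margin. If $|U|=d$, $u\notin U$ and $U\ne\partial u$, the Markov property gives
\[
H(X(u)\mid X(U))-H(X(u)\mid X(\partial u))=I(X(u);X(\partial u)\mid X(U)).
\]
Take $v\in\partial u\setminus U$. Compare the assignment of $1$ to all of $U\cup\partial u$ with the one in which $v$ is changed to $2$. Both have probability bounded below, since $\psi>0$. They agree on $U$, and give $X(u)$ two fixed, distinct laws, proportional to $\psi(\cdot,1)^d$ and $\psi(\cdot,1)^{d-1}\psi(\cdot,2)$. So the right side is bounded below by a positive constant. Hence $U(u)=\partial u$ with probability $1-o(1)$. As $\delta$ was arbitrary, the expected number of incorrect neighborhoods is $o(n)$.

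For the converse, let $Q$ be uniform. By Lemma~\ref{l:moment}(a),
\[
\KL(P_G\|Q)=n\log A-\log Z+\sum_{uv\in E}\E_{P_G}\log\psi(X(u),X(v))=NI+o(n).
\]
Each sample has log-likelihood ratio $O(n)$. By Chebyshev's inequality, that of $k=\lfloor(1-\eps)\log n/I\rfloor$ samples is $(1-\eps+o(1))N\log n$ with probability $1-o(1)$. By Lemma~\ref{l:count}, every estimator is $(\eps/2)$-accurate with probability $o(1)$.
\end{proof}

\subsection{Sharpness of the Two Lower Bounds}

\begin{corollary}\label{c:sharp}
Let $d\ge3$.

{\rm(a)} For the Ising model with $\tanh\beta=-d^{-1/2}$ and no field, $2d\log n$ samples suffice. So the constant $2$ in Theorem~\ref{t:lower} is best possible.

{\rm(b)} Let $A$ be the least integer with $d\le2(A-1)\log(A-1)$. For some $A$-state Potts model, $\big(1+O(\frac{\log d}d)\big)\frac d2\log_An$ samples suffice.
\end{corollary}

\begin{proof}
In (a), $I=\frac{1+\theta}2\log(1+\theta)+\frac{1-\theta}2\log(1-\theta)>\theta^2/2=1/(2d)$.

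In (b), $I\to\log\frac A{A-1}>1/A$ as $\theta\uparrow1/(A-1)$. So $A\log n$ samples suffice for a suitable $\theta$. By the minimality of $A$,
\[
\frac d{2\log A}>\frac{(A-2)\log(A-2)}{\log A}=A-O(1),
\]
and $A$ is of order $d/\log d$.
\end{proof}

\begin{remark}
The matching upper bounds concern recovery of all but $o(n)$ edges. Theorem~\ref{t:lower} also applies to exact recovery, but we do not determine the optimal constant for that task. Nor does the theorem cover couplings tuned to the whole graph, which the counting bound allows. We do not know whether such couplings can attain the counting bound with two states.
\end{remark}

\end{document}
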